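# Learning Random Chordal Graphs with Small Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many interventions of size at most $k$ are needed to orient the random chordal graphs on which Shanmugam, Kocaoglu, Dimakis and Vishwanath tested their algorithm. Their simulations suggested that this number stays near a lower bound $L$ that depends on $k$ and the clique number $\chi$, but not on the number $n$ of variables. For $k\le\chi/2$, we determine the optimum up to a constant factor, for deterministic algorithms and the worst orientation.

The generator joins the $j$-th vertex to each earlier vertex with probability $c/j$ and then adds chords. Let $c$ be bounded away from $0$ and $\infty$. Put $\tau=ne^{-\pi/\sqrt{c-1/4}}$ if $c>1/4$, and $\tau=0$ otherwise. With high probability, $\chi=\Theta(\ln n+\tau)$ and the optimum is $\Theta(L+n/k)$. If $\tau\ge\ln n$, the component of the first vertex alone needs $\Theta(L+\sqrt{n\chi}/k)$ interventions.

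The answer changes if the generator gives every vertex after the first an earlier neighbor. For $c\le1$ and $c^2n\to\infty$, $O_\varepsilon(L+\log^2n)$ interventions then suffice with probability $1-\varepsilon$.

## 1 Introduction

Observational data determine a causal DAG only up to Markov equivalence. The edges that remain undirected form a chordal graph, and their directions must be found by experiments. If an experiment may randomize any number of variables, $\lceil\log_2\chi\rceil$ experiments suffice, where $\chi$ is the clique number [2].

Shanmugam et al. [1] studied experiments on at most $k$ variables. Up to logarithmic factors, they proved a lower bound of $\chi/k$ and an upper bound of $n/k$, and they gave graphs near each extreme. To see which extreme is typical, they ran a new adaptive algorithm on random chordal graphs. They concluded that its cost there follows the maximum clique size and not $n$. Versions of their generator have since been used as benchmarks [3, 4].

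Later work sharpened the bounds for general graphs [5, 6, 7]. For a connected chordal graph with $r$ maximal cliques, these results determine the optimum within a factor $O(\log n\log 2k)$ in terms of $(n-r)/k$. Dense Erdős–Rényi DAGs have also been analyzed, and they need very few experiments [8, 9]. We know of no analysis of the generator of [1], even of its clique number.

Before chords are added, the generator produces the *uniformly grown random graph* of Dubins. Its threshold is $c=1/4$ [10, 11]. Riordan [12] showed that, as $c\downarrow1/4$, the giant component holds a fraction $\exp(-(\pi/2+o(1))/\sqrt{c-1/4})$ of the vertices, in line with a prediction in [13]. The critical window is studied in [14]. These works concern components rather than the cliques created by the chords. Comparing the two requires both sizes up to constant factors.

**Our Contributions:** In items 1–3, $c$ may vary with $n$ inside a fixed compact subset of $(0,\infty)$, and the statements hold with high probability. In items 2–4, $k\le\chi/2$.

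1. We show that $\chi=\Theta(\ln n+\tau)$. Thus $\chi$ is logarithmic up to and including $c=1/4$, and linear for every fixed $c>1/4$.
2. For the whole graph, the lower bound of [1] can be raised by a term of order $n/k$, and by no more.
3. When $\tau\ge\ln n$, the corresponding term for the component of the first vertex is $\sqrt{n\chi}/k$. This is the geometric mean of the two extremes in [1]. We also determine the size of this component up to a constant factor whenever $\tau\to\infty$.
4. For the connected version of the generator, with $c\le1$ and $c^2n\to\infty$, the lower bound of [1] is tight up to a constant factor and an additive $O(\log^2n)$. This holds with probability $1-\varepsilon$, with constants depending on $\varepsilon$.

Our results are asymptotic. They concern the growth law suggested in [1], and do not contradict the values measured there for $n\le2000$.

## 2 Background and Terminology

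### 2.1 Interventions

An *orientation* of a chordal graph will mean an acyclic orientation without immoralities. Thus $a\to b$ forces $b\to d$ whenever $d$ is adjacent to $b$ but not to $a$. If the graph is connected, an orientation has a unique source, and every induced path from the source is directed away from it.

An intervention is a vertex set. It *separates* a pair if it contains exactly one of the two vertices, and it reveals the direction of every edge it separates. The true orientation is *learned* when no other orientation agrees with it on all separated edges. Equivalently, the Meek rules direct all remaining edges [18].

### 2.2 Random chordal graphs

Name the vertices $[n]=\{1,\dots,n\}$ by their positions in the generator's random ordering. As in [4], we read the edge probability in [1] as inversely proportional to position.

1. Form a graph $H$ by joining each pair $x,y$ independently with probability $p_{xy}=\min\{1,c/\max(x,y)\}$.
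2. For $j=n,n-1,\dots,1$, make the current earlier neighbors of $j$ into a clique.

The result is a chordal graph $G$, called the *fill* of $H$. Let $N^-(j)$ be the set of earlier neighbors of $j$ in $G$, so that $\chi=1+\max_j|N^-(j)|$. Let $G_1$ be the component of vertex $1$.

Write $H_t$ for the subgraph of $H$ induced on $\{t+1,\dots,n\}$, and $Q_j$ for the component of $j$ in $H_{j-1}$. By [20], vertices $i<j$ are adjacent in $G$ exactly when $H$ has a path between them whose interior vertices all exceed $j$. This gives:

**(F1)** $N^-(j)$ is the set of $H$-neighbors of $Q_j$ in $[j-1]$. The neighbors in $[t]$ of any component of $H_t$ form a clique of $G$. The graphs $H_t$ and $G-[t]$ have the same components.

### 2.3 Problem Definition

Let $\mathrm{OPT}_k(G)$ be the least number of interventions of size at most $k$ with which a deterministic adaptive algorithm can learn every orientation of $G$.

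**Problem 1.** Determine the order of $\mathrm{OPT}_k$ for random chordal graphs.

Put $L(\chi,k)=\frac{\chi}{k}\log_{e\chi/k}\chi$. For $k\le\chi/2$, this is $\Omega(\chi/k+\ln\chi)$. We use two known bounds.

**(F2)** Every chordal graph has $\mathrm{OPT}_k\ge\log_2\chi$. If $k\le\chi/2$, then $\mathrm{OPT}_k\ge L(\chi,k)$. See [1, Theorem 6], [2] and [19].

**(F3)** A connected chordal graph with $N$ vertices and $r$ maximal cliques has
$$\mathrm{OPT}_k=O\big((1+(N-r)/k)\log N\log 2k\big).$$
This combines the verification bound $N-r$ of [6] with the bounded-size verification and search theorems of [7].

We also use a variant of the labeling construction in [1].

**Lemma 1.** *Let $N$ vertices be colored with $m\ge2$ colors, and let $q\ge\max(2,N/k)$ be an integer. There are at most $2q\lceil\log_qm\rceil$ subsets of size at most $k$ that cover the vertices and separate all pairs of different colors.*

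*Proof.* Write the colors in base $q$. For each position, group the vertices by their digit and cut the groups into pieces of size at most $k$. This takes at most $q+N/k\le2q$ pieces per position. ∎

In particular, for $k\le\chi/2$, all edges meeting a given set of $O(\chi)$ vertices can be separated by $O(L(\chi,k))$ interventions.

"With high probability" (whp) means with probability tending to $1$ as $n\to\infty$. The theorems below are proved in the Appendix.

## 3 Cliques and Components

In Theorems 1–3, $c=c(n)$ lies in a fixed interval $[c_0,c_1]\subset(0,\infty)$. Implied constants depend only on this interval. Recall that
$$\tau=n\exp\Big(-\frac{\pi}{\sqrt{c-1/4}}\Big)\ \text{ if }c>\tfrac14,\qquad \tau=0\ \text{ otherwise.}$$

**Theorem 1.** *Whp, $\chi(G)=\Theta(\ln n+\tau)$, and every vertex after the first $O(\tau+1)$ has $O(\ln n)$ earlier neighbors.*

**Theorem 2.** *If $\tau\to\infty$, then whp $G_1$ has $\Theta(\sqrt{n\tau})$ vertices and contains a clique of size $\Omega(\tau)$.*

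To see where $\tau$ comes from, add the vertices in the order $n,n-1,\dots$. The graph $H_t$ becomes supercritical only when $t$ has fallen to order $\tau$. A component then appears that is adjacent to a constant fraction of $[t]$, and by (F1) these neighbors form a clique. The component itself consists mostly of late vertices, and is much larger than the clique when $\tau\ll n$.

We explore components with martingales, as in [17]. The weights are the damped sine functions used for branching processes killed at a barrier [15, 16]. We correct them by faster-decaying exponentials, which absorb the variance and the loss of already discovered vertices uniformly in $c$.

## 4 The Number of Interventions

### 4.1 Bounds for the original generator

**Theorem 3.** *Let $\chi=\chi(G)$. Whp the following hold for all $1\le k\le\chi/2$.*

*(a) $\mathrm{OPT}_k(G)=\Theta\big(L(\chi,k)+n/k\big)$.*

*(b) If $\tau\ge\ln n$, then $\mathrm{OPT}_k(G_1)=\Theta\big(L(\chi,k)+\sqrt{n\chi}/k\big)$.*

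*The upper bounds are attained non-adaptively. The lower bounds $\Omega(n/k)$ and $\Omega(\sqrt{n\chi}/k)$ hold for every true orientation and every family of interventions that learns it, so they also apply to randomized algorithms.*

The term $n/k$ in (a) already comes from small components. Part (b) shows that discarding them does not remove the dependence on $n$.

For example, take $k=1$ and $c=\frac14+(a/\ln n)^2$ with $a>\pi$ fixed. Then $L=\Theta(n^{1-\pi/a})$, while $G_1$ needs $\Theta(n^{1-\pi/(2a)})$ interventions. When $\tau=\ln n$, the ratio between the two is $\Theta(\sqrt{n/\ln n})$.

### 4.2 A generator at the other extreme

Ghassami et al. [4] make the graph connected by giving a uniformly random earlier neighbor to vertices that have none. We apply this rule to $H$, for every $j\ge2$. Call the result $H^+$ and its fill $G^+$.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$, and let $c\le1$ with $c^2n\to\infty$. For large $n$, with probability at least $1-\varepsilon$, the clique number of $G^+$ is $\chi=\Theta(c^2n)$ and*
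$$L(\chi,k)\le\mathrm{OPT}_k(G^+)\le O\big(L(\chi,k)+\log^2n\big)\qquad\text{for all }1\le k\le\chi/2.$$
*The constants depend only on $\varepsilon$.*

The strategy first intervenes on a set of $O(\chi)$ vertices, and then searches the one remaining piece that contains the source. All other directions turn out to be forced. This strategy is different from the hybrid algorithm of [1], for which we prove no upper bound.

## 5 Conclusions

Within the stated parameter ranges, we have found how far the clique lower bound of [1] can be improved on its own benchmark. The missing term is $n/k$ for the generator as described, $\sqrt{n\chi}/k$ for the component of its first vertex, and at most $\log^2n$ for the connected version. Simulations on these graphs should therefore report how connectivity was handled. It remains open whether the hybrid algorithm of [1] attains the bound of Theorem 4.

## Appendix

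### A.1 Two weight functions

In A.1 and A.2, let $c=\frac14+\beta^2$ with $0<\beta\le\frac1{10}$, so that $\tau=ne^{-\pi/\beta}$. The letter $C$ denotes absolute constants.

Fix an integer base point $t\ge1$ and put $z_x=\ln(x/t)$. For a function $f$ and a set $U$ of vertices above $t$, write
$$f_x=f(z_x),\qquad f(U)=\sum_{x\in U}f_x,\qquad w_\theta(U)=\sum_{x\in U}(t/x)^\theta .$$
Define $\mathcal K_\Lambda f(z)=c\int_0^\Lambda\min(1,e^{s-z})f(s)\,ds$. The substitution $y=te^s$ gives
$$\mathcal K_\Lambda f(z_x)=\int_t^{te^\Lambda}\frac{c\,f(z_y)}{\max(x,y)}\,dy .\tag{1}$$
For complex $\theta\ne0,1$, direct integration gives
$$\mathcal K_\Lambda e^{-\theta z}=\frac{c}{\theta(1-\theta)}\Big(e^{-\theta z}-\theta e^{-z}-(1-\theta)e^{-\theta\Lambda}\Big).\tag{2}$$
The prefactor equals $1$ for $\theta=\frac12\pm i\beta$. By linearity, every function $h(z)=e^{-z/2}\sin(\beta(z+a))/\beta$ satisfies
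$$\mathcal K_\Lambda h(z)=h(z)+h'(0)e^{-z}-h(\Lambda)-h'(\Lambda).\tag{3}$$

**Lemma 2.** *Let $\Lambda_1=\pi/\beta-8$ and $\Lambda_2=\pi/\beta$, and set*
$$u(z)=e^{-z/2}\frac{\sin(\beta(z+4))}{\beta}-\tfrac12e^{-3z/5},\qquad \phi(z)=e^{-z/2}\frac{\sin(\beta z)}{\beta}+e^{-2z/3}.$$

*(a) On $[0,\Lambda_1]$, $u$ is positive and decreasing, and $\mathcal K_{\Lambda_1}u\le u-\frac1{48}e^{-3z/5}-\frac14e^{-\Lambda_1/2}$.*

*(b) On $[0,\Lambda_2]$, $\phi$ is positive, and $\mathcal K_{\Lambda_2}\phi\ge\phi+\frac18e^{-2z/3}$.*

*Proof.* (a) On this interval, $g=\sin(\beta(z+4))/\beta$ satisfies $g\ge\sin(4\beta)/\beta\ge3$ and $|g'|\le1$. Hence $h=e^{-z/2}g$ satisfies
$$h'\le-\tfrac12e^{-z/2},\qquad h+h'\ge\tfrac12e^{-z/2}.$$
It follows that $u>0$ and $u'<0$. For $\theta=3/5$, the prefactor $\kappa$ in (2) lies in $[\frac{25}{24},\frac{13}{12}]$. By (2) and (3),
$$\mathcal K_{\Lambda_1}u-u\le-\tfrac{\kappa-1}{2}e^{-3z/5}+\big(\tfrac{3\kappa}{10}-\tfrac12\big)e^{-z}+\big(\tfrac{\kappa}{5}-\tfrac12\big)e^{-\Lambda_1/2},$$
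which gives the claim.

(b) The sine term $h$ is nonnegative, with $h'(0)=1$, $h(\Lambda_2)=0$ and $h'(\Lambda_2)=-e^{-\Lambda_2/2}$. For $\theta=2/3$ we have $\kappa\in[\frac98,1.17]$. Therefore
$$\mathcal K_{\Lambda_2}\phi-\phi\ge(\kappa-1)e^{-2z/3}+\big(1-\tfrac{2\kappa}3\big)e^{-z}+\big(1-\tfrac\kappa3\big)e^{-\Lambda_2/2}\ge\tfrac18e^{-2z/3}.\qquad∎$$

On their intervals, $u$, $\phi$ and $|\phi'|$ are at most $(z+4)e^{-z/2}\le4$. Also $p_{xy}\le t^{-1}(t/x)^{2/3}(t/y)^{1/3}$, where we set $p_{xx}=c/x$. So for $f\in\{u,\phi\}$,
$$p_{xy}f_y\le\frac Ct\Big(\frac tx\Big)^{2/3}\Big(\frac ty\Big)^{2/3},\qquad \sum_yp_{xy}f_y^2\le C\Big(\frac tx\Big)^{2/3}.\tag{4}$$
The second bound uses $f_y^2(t/y)^{1/3}\le C(t/y)^{5/4}$ and $\sum_{y>t}(t/y)^{5/4}\le4t$.

### A.2 Exploring components

An exploration keeps a set $U$ of discovered vertices and a set $P\subseteq U$ of processed vertices. A step takes some $x\in U\setminus P$, reveals its edges to undiscovered vertices, adds these neighbors to $U$, and adds $x$ to $P$. The revealed edges are independent of the past.

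For $B\subseteq[t]$, let $R_t(B)$ be the union of the components of $H_t$ adjacent to $B$. Put
$$M(U)=w_{3/5}(U)+|U|\sqrt{\tau/n}.$$

**Lemma 3.** *There is an absolute constant $\eta>0$ such that, for every base point $t\ge e^8\tau$:*

*(a) $\Pr[M(Q_{t+1})\ge s]\le e^{1-\eta s}$ for all $s$.*

*(b) For fixed $B\subseteq[t]$, $M(R_t(B))\le C|B|$ with probability at least $1-e^{-|B|}$.*

*Proof.* Here $z_n\le\Lambda_1$. For $f=u$ the integrand in (1) is positive and decreasing, so
$$\sum_{y>t}p_{xy}u_y\le\mathcal K_{\Lambda_1}u(z_x)\le u_x-\tfrac1{48}M(\{x\}).$$
Explore $H_t$ from a set $A$, and let $W$ be the set discovered when $x$ is processed. Take a small constant $\lambda\le1/4$ and put $\eta=\lambda/96$. By (4), conditionally on the past,
$$\mathbb E\,e^{\lambda u(W)}\le\exp\Big(\sum_yp_{xy}(\lambda u_y+\lambda^2u_y^2)\Big)\le\exp\big(\lambda u_x-\eta M(\{x\})\big).$$
So $\exp(\lambda u(U\setminus P)+\eta M(P))$ is a supermartingale. The final set $\bar A$ therefore satisfies $\mathbb E\,e^{\eta M(\bar A)}\le e^{\lambda u(A)}$. Taking $A=\{t+1\}$ gives (a).

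For (b), let $A$ be the set of neighbors of $B$ above $t$. It is independent of $H_t$, and it contains each $x$ independently with probability at most $|B|/x$. Hence
$$\mathbb E\,e^{\lambda u(A)}\le\exp\Big(|B|\sum_{x>t}u_x/x\Big)\le e^{12|B|}.$$
Markov's inequality finishes the proof. ∎

**Lemma 4.** *There are absolute constants $\delta,\lambda\in(0,\frac14)$ with the following property. Let $t$ be sufficiently large, and explore the subgraph of $H$ on $(t,N]$, where $N\le n$ and $te^{\Lambda_2-10}\le N\le te^{\Lambda_2}$. Suppose $w_{2/3}(U)\le\delta t$ before a step that processes $x$ and discovers $W$. Then $\Delta=\phi(W)-\phi_x$ satisfies*
$$\mathbb E[e^{-\lambda\Delta}\mid\text{past}]\le\exp\Big(-\frac{\lambda}{32}\Big(\frac tx\Big)^{2/3}+\lambda\rho\Big).$$
*Here $\rho=0$ if $N=\lfloor te^{\Lambda_2}\rfloor$, and $\rho=C\sqrt{\tau/n}$ otherwise.*

*Proof.* For $f=\phi$, the integrand in (1) has supremum and total variation at most $C/x$. Comparing the sum with the integral, Lemma 2(b) gives
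$$\sum_{t<y\le te^{\Lambda_2}}p_{xy}\phi_y\ge\phi_x+\tfrac18(t/x)^{2/3}-C/x .$$
By (4), the terms with $y\in U$ total at most $C\delta(t/x)^{2/3}$.

For $y>N$ we have $\Lambda_2-z_y\le10$, so $\sin(\beta z_y)/\beta\le10$ and $\phi_y\le Ce^{-\Lambda_2/2}=C\sqrt{\tau/n}$. The corresponding $p_{xy}$ sum to at most $10$, so these terms total at most $\rho$.

Thus, for small $\delta$ and large $t$,
$$\mathbb E\Delta\ge\tfrac1{16}(t/x)^{2/3}-\rho.$$
Finally, $1-e^{-a}\ge a-a^2/2$ gives
$$\mathbb E\,e^{-\lambda\Delta}\le\exp\Big(-\lambda\,\mathbb E\Delta+\tfrac{\lambda^2}2\sum_yp_{xy}\phi_y^2\Big).$$
Apply (4) and take $\lambda$ small. ∎

### A.3 Proof of Theorems 1 and 2

By (F1), $G$ only gains edges when $H$ does. If $c>0.26$, then $\tau=\Theta(n)$. The upper bounds are then trivial, and the lower bounds follow from the case $c=0.26$. If $c\le1/4$, the upper bounds follow from the case $c=1/4+1/\ln^2n$, where $\tau<1$. So, after Step 1, we may assume $0<\beta\le1/10$. Put $T=\lceil e^8\tau\rceil$.

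**Step 1: $\chi=\Omega(\ln n)$.** The graph $H_{\lfloor n/2\rfloor}$ contains an Erdős–Rényi graph with edge probability $c_0/n$. Whp it therefore has a component with $\Omega(\ln n)$ vertices [21]. Each of the first $\lfloor n/2\rfloor$ vertices is adjacent to this component independently with probability $\Omega((\ln n)/n)$. Whp there are $\Omega(\ln n)$ such neighbors, and they form a clique.

**Step 2: upper bounds.** For $j\le T$ we have $|N^-(j)|<T$. For $j>T$, use the base point $j-1$. By Lemma 3(a), $M(Q_j)\le C\ln n$ with probability at least $1-n^{-2}$.

Given $H_{j-1}$, the number of edges from $Q_j$ to $[j-1]$ is a sum of independent indicators with mean at most $w_1(Q_j)\le M(Q_j)$. Chernoff's bound and a union bound show that whp $|N^-(j)|=O(\ln n)$ for all $j>T$. This proves the upper bounds in Theorem 1.

From now on let $\tau\to\infty$. By Lemma 3(b), whp $R=R_T([T])$ satisfies
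$$\sum_{x\in R}(T/x)^{3/5}\le CT,\qquad |R|\le CT\sqrt{n/\tau}.\tag{5}$$
Since $G_1\subseteq[T]\cup R$, we get $|G_1|=O(\sqrt{n\tau})$.

Every component of $H_T$ equals $Q_j$, where $j>T$ is its first vertex. Apply Lemma 3(a) with $s=(2/\eta)\ln j$, and sum the failure probabilities over $j>T$. Whp, all these components satisfy
$$\sum_{x\in Q_j}(T/x)^{3/5}\le\Big(\frac T{j-1}\Big)^{3/5}C\ln j=O(T).\tag{6}$$

**Step 3: a heavy component.** Take $t=\lfloor\tau\rfloor$ and $N=\lfloor te^{\Lambda_2}\rfloor\le n$. Explore the components on $(t,N]$ one after another, adding a new start vertex to $U$ whenever $U=P$. Stop once $w_{2/3}(U)>\delta t$. This must happen, because $w_{2/3}((t,2t])\ge t/2$.

Let $X$ be the sum of the increments $\Delta$ so far. By Lemma 4,
$$\exp\big(-\lambda X+\tfrac\lambda{32}w_{2/3}(P)\big)$$
is a supermartingale until we stop. Whenever $U=P$, the sum $X$ is minus the $\phi$-weight of the start vertices, so $X\le0$. By the maximal inequality, the probability that a component ends while $\delta t/2\le w_{2/3}(U)\le\delta t$ is at most $e^{-\lambda\delta t/64}$. Hence whp the last component started has weight at least $\delta t/2$. So $H_t$ has a component $Q$ with $w_{2/3}(Q)\ge\delta t/2$.

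Either $Q\subseteq[T]\cup R$, or $Q$ is a component of $H_T$. By (5) and (6), whp $w_{3/5}(Q)=O(t)$. Hölder's inequality gives
$$w_{2/3}(Q)\le w_{3/5}(Q)^{5/6}\,w_1(Q)^{1/6},$$
so $w_1(Q)=\Omega(t)$. We have shown that whp some component of $H_t$ has $\sum_{x\in Q}1/x=\Omega(1)$. This event depends only on $H_t$. From now on, let $Q$ be a component maximizing this sum.

**Step 4: a large clique in $G_1$.** Given such an $H_t$, each $i\le t$ is adjacent to $Q$ independently with probability at least a constant $p>0$. Whp at least $pt/2$ of them are, and they form a clique. The probability that none of them is adjacent to vertex $1$ is at most
$$\prod_{i=2}^t(1-pc/i)=o(1).$$
So whp $Q$ and the clique lie in $G_1$. Together with Step 1, which covers $\tau<\ln n$, this completes Theorem 1.

**Step 5: $|G_1|=\Omega(\sqrt{n\tau})$.** Let $b=\lfloor\gamma T\rfloor$ for a small constant $\gamma$, so that $b\le pt/2$. We first bound $|R_T([b])|$ from below.

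Use the base point $T$ and $N=n$, which Lemma 4 allows since $\tau\le T\le e^{10}\tau$. Explore $H_T$ from the set $A$ of neighbors of $[b]$ above $T$. Each $x\in(T,2T]$ has $\phi_x\ge1/2$, and lies in $A$ independently with probability at least $b/(10T)$. So whp $\phi(A)\ge b/40$.

By Lemma 3(b), whp $w_{2/3}(R_T([b]))\le Cb\le\delta T$ if $\gamma$ is small. The exploration then finishes before the hypothesis of Lemma 4 can fail. It ends with $P=R_T([b])$ and $X=-\phi(A)$. The stopped supermartingale $\exp(-\lambda X-\lambda\rho|P|)$ whp never exceeds $e^{\lambda b/80}$. Thus whp
$$|R_T([b])|\ge\frac{\phi(A)-b/80}{\rho}\ge\frac b{80\rho}=\Omega(\sqrt{n\tau}).$$

Now let $B$ consist of the first $b$ neighbors of $Q$ in $[t]$. Given $H_t$, the set $B$ depends only on edges into $Q$. For a fixed set $B_0\subseteq[t]$, the set $Q\cup R_t(B_0)$ depends only on edges into the other components, and its law depends only on $|B_0|$. Hence, whenever $B$ exists, $Q\cup R_t(B)$ has the same conditional law as $Q\cup R_t([b])$. The latter contains $R_T([b])$, and the former lies in $G_1$ whp. ∎

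### A.4 Proof of Theorem 3

**Lower bounds.** The term $L(\chi,k)$ in (a) is (F2). In (b), Theorems 1 and 2 give $\chi=\Theta(\tau)$ and $\chi(G_1)=\Theta(\chi)$. If $k\le\chi(G_1)/2$, then (F2) gives $\Omega(L(\chi,k))$. Otherwise $k=\Theta(\chi)$, and the bound $\log_2\chi(G_1)$ has this order.

Let $m=\lfloor n/2\rfloor$. The number of isolated edges of $H_m$ has mean at least
$$\binom{n-m}2\frac{c_0}n\Big(1-\frac{2c_1}n\Big)^n=\Omega(n).$$
Changing one edge changes this number by at most $2$, so its variance is $O(n)$ by the Efron–Stein inequality. Whp there are $\Omega(n)$ such edges $vv'$, with $v<v'$.

Each of them, independently and with probability $\Omega(1)$, has no neighbor in $[m]$. It is then an isolated edge of $G$, and some intervention must contain one of its ends. This gives $\Omega(n/k)$ in (a).

For (b), let $W$ be the component of vertex $1$ in the subgraph of $H$ on $[m]$. Theorem 2, applied with $m$ vertices, gives $|W|=\Omega(\sqrt{n\chi})$ whp. Call an isolated edge $vv'$ of $H_m$ *good* if exactly one edge joins it to $[m]$, and that edge is $v'x$ with $x\in W$. These events are independent, each with probability $\Omega(|W|/n)$. So whp there are $\Omega(\sqrt{n\chi})$ good edges.

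For a good edge, $x<v<v'$. Hence $x,v,v'$ form a triangle in $G_1$, and $v,v'$ have no other neighbors in $G$. Fix any orientation of $G_1$. Its source lies in at most one good edge. For every other good edge, we have $x\to v$ and $x\to v'$. Reversing $vv'$ alone then gives another orientation, so some intervention must contain $v$ or $v'$. Good edges are disjoint, and the bound follows.

**Upper bounds.** Let $N$ be the number of vertices of the graph in question. Then $N=n$ in (a) and $N=\Theta(\sqrt{n\chi})$ in (b). By Theorem 1, after setting aside $O(\chi)$ vertices, the rest can be properly colored with $O(\ln n)$ colors.

Separate all edges that meet the vertices set aside, using $O(L(\chi,k))$ interventions. Apply Lemma 1 to the rest with $q=\max(2,\lceil N/k\rceil)$.

- If $q\ge\sqrt{\ln n}$, this costs $O(q)=O(N/k)$.
- Otherwise it costs $O(\sqrt{\ln n}\,\ln\ln n)$. In this case $q=\Omega(\sqrt{n/\chi})$ forces $\chi=\Omega(n/\ln n)$, so the cost is $O(\ln\chi)=O(L(\chi,k))$.

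Every edge is now separated. ∎

### A.5 Proof of Theorem 4

We begin with a deterministic lemma. Let $d_j$ be the number of earlier neighbors of $j$ before the fill, and put
$$\mathrm{ex}(Q)=\sum_{j\in Q}\max(d_j-1,0).$$
Call $j$ *absorbed* if $N^-(j)\cup\{j\}\subseteq N^-(v)$ for some $v$. In that case, by (F1), a single component of $H_j$ is adjacent to $j$ and to all of $N^-(j)$. The maximal cliques of the fill are the sets $N^-(j)\cup\{j\}$ with $j$ not absorbed.

**Lemma 5.** *If the fill of a connected graph $Q$ on $N$ ordered vertices has $r$ maximal cliques, then $N-r\le\mathrm{ex}(Q)+1$.*

*Proof.* Let $a_j$ count the absorbed vertices of $Q_j$. We show by downward induction that
$$|N^-(j)|+a_j\le\mathrm{ex}(Q_j)+1.$$
Write the components of $Q_j-j$ as $Q_{v_1},\dots,Q_{v_l}$. Each $N^-(v_i)$ contains $j$. Put $s=\sum_i(|N^-(v_i)|-1)$. By induction, $s+\sum_ia_{v_i}\le\mathrm{ex}(Q_j-j)$.

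If $j$ is not absorbed, then $|N^-(j)|\le s+d_j$. If it is absorbed, then $|N^-(j)|\le s$. The inequality follows in both cases. Applying it to the first vertex proves the lemma. ∎

In the rest of the proof, $H_j$, $Q_j$ and $N^-(j)$ refer to $H^+$ and $G^+$. Put $\mu=c^2n$. The variables $d_j=\max(1,\mathrm{Bin}(j-1,c/j))$, for $j\ge2$, are independent and satisfy
$$\mathbb E(d_j-1)\le\mathbb E(d_j-1)^2\le c^2.$$
Given $d_j$, the earlier $H^+$-neighbors of $j$ form a uniform subset of $[j-1]$.

**Step 1: $\chi=\Omega(\mu)$ whp.** List the earlier neighbors of each vertex in random order. The first entries form a tree in which each vertex picks a uniform earlier parent, independently of the $d_j$.

Let $s=\lfloor\gamma\mu\rfloor$ for a small constant $\gamma$. For $I\subseteq[2s]$, let $V_I$ be the set of vertices whose tree path to $1$ first meets $[2s]$ in $I$. The classes $V_{\{i\}}$ grow as a Pólya urn. Hence later vertices choose their classes independently from a distribution $\nu$, which is itself uniform on the simplex.

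Let $I\subseteq(s,2s]$ with $|I|\ge s/12$. Then $\nu(I)$ is distributed as the $|I|$-th smallest of $2s-1$ uniform points in $[0,1]$. For $\zeta=32^{-12}$,
$$\Pr[\nu(I)<\zeta]\le4^s\zeta^{s/12}=8^{-s}.$$
If $\nu(I)\ge\zeta$, then $V_I$ has at least $\zeta n/5$ vertices in each half of $[n]$, except with probability $e^{-\Omega(n)}$.

Take two disjoint such sets $I,J$, and condition on a tree for which both size bounds hold. Each $j>n/2$ in $V_J$ independently has a second entry in $V_I$ with probability $\Omega(c^2)$. So $V_I$ and $V_J$ are adjacent, except with probability $e^{-\Omega(\mu)}$. For small $\gamma$, a union bound over the at most $3^s$ pairs shows that whp all these pairs are adjacent.

Each vertex of $[s]$ has a tree child in $(s,2s]$ with probability more than $1/2$. By the bounded differences inequality, whp some $I_0\subseteq(s,2s]$ of size at least $s/4$ has distinct parents in $[s]$.

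Some component of $H_s$ contains at least a third of $I_0$. Otherwise we could divide the components into two groups, each holding at least a third, and obtain a nonadjacent pair $V_I,V_J$. By (F1), $\chi\ge s/12$.

**Step 2: the late vertices.** Let $a=22/\varepsilon$ and $t=\lceil a^2\mu\rceil$. If $t\ge n$, then $\chi=\Theta(n)$ and Lemma 1 finishes the proof. Otherwise define
$$Y=[t]\cup\{j>t:\ |N^-(j)|\ge2,\ N^-(j)\cap[t]\ne\emptyset\}.$$
We show that the following hold with probability at least $1-11/a$.

- (i) Every component $Q$ of $H_t$ has $\mathrm{ex}(Q)\le\sqrt{a\mu}$.
- (ii) No vertex above $t$ is absorbed.
- (iii) $|Y|\le t+6a^2\mu$.

Let $\mathcal F_j$ record $H_j$ and all $d_v$ with $v>j$. Given $\mathcal F_j$, the neighborhoods in $[j]$ of the later vertices are independent uniform subsets of known sizes. A component $Q$ of $H_j$ uses at least $|Q|-1$ edges internally, so it sends at most $\mathrm{ex}(Q)+1$ edges to $[j]$. The indicators $\xi_Q$ that $Q$ is adjacent to $j$ are therefore independent, with means at most $(\mathrm{ex}(Q)+1)/j$.

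Summing over the components of $H_j$, put
$$S_j=\sum_Q\mathrm{ex}(Q)^2,\qquad X_j=\mathrm{ex}(Q_j)=d_j-1+\sum_Q\xi_Q\,\mathrm{ex}(Q).$$
Then $S_n=0$, and $S_{j-1}-S_j=X_j^2-\sum_Q\xi_Q\,\mathrm{ex}(Q)^2\ge0$.

Let $E_j$ be the event $S_j\le a\mu$. On $E_j$, for $j>t$, the sum $\sum_Q\xi_Q\,\mathrm{ex}(Q)$ has conditional mean at most $2a\mu/j\le1$. Consequently,
$$\mathbb E[X_j\mid\mathcal F_j]\le\frac{3a\mu}j,\qquad \mathbb E[S_{j-1}-S_j\mid\mathcal F_j]\le3c^2+\Big(\frac{2a\mu}j\Big)^2 .$$
So $\sum_{j>t}\mathbf 1_{E_j}(S_{j-1}-S_j)$ has mean at most $7\mu$. With probability at least $1-7/a$, we have $S_t\le a\mu$. This implies (i) and all the events $E_j$ with $j>t$.

If $j$ is absorbed, its first listed neighbor is also hit by one of the at most $X_j$ edges from $Q_j-j$ to $[j-1]$. Given $\mathcal F_{j-1}$, this has probability at most $X_j/(j-1)$. The expected number of absorbed $j>t$ for which $E_j$ holds is thus at most $3a\mu/t\le3/a$. This gives (ii).

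If $j>t$ lies in $Y$, then $X_j\ge1$ and one of at most $2X_j$ edges from $Q_j$ lands in $[t]$. This has conditional probability at most $2X_jt/(j-1)$. The expected number of such $j$ for which $E_j$ holds is at most $6a\mu$. Markov's inequality gives (iii).

By (i), $\chi\le t+\sqrt{a\mu}+2$. With Step 1, this gives $\chi=\Theta(\mu)$ and $|Y|=O(\chi)$.

**Step 3: the strategy.** First separate all edges that meet $Y$, using $O(L(\chi,k))$ interventions.

Consider two orientations consistent with the answers. A shortest path between their sources is directed oppositely in the two, so none of its edges meets $[t]$. Hence either the source is a known vertex of $[t]$, or it lies in a known component $Q$ of $H_t$.

In the second case, learn $G^+[Q]$ by (F3). This graph is the fill of $H^+[Q]$. By Lemma 5 and (i), the cost is
$$O\big((1+\sqrt\chi/k)\log n\log2k\big)=O(\chi/k+\log^2n).$$

It remains to show that every other edge is forced. Such an edge $ij$, with $i<j$, avoids $Y$ and lies in a component $Q'$ of $G^+-[t]$ that does not contain the source. Since $j\notin Y$ and $i\in N^-(j)$, the vertex $j$ has no neighbor in $[t]$.

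Suppose a consistent orientation has $j\to i$. Put $v_0=j$ and $v_1=i$. While $v_l>t$, property (ii) lets us choose $v_{l+1}\in N^-(v_l)\setminus N^-(v_{l-1})$. As $v_{l+1}$ is not adjacent to $v_{l-1}$, the direction $v_l\to v_{l+1}$ is forced. We obtain a directed path from $j$ to a neighbor $y\in[t]$ of $Q'$.

A directed path from the source to $j$ enters $Q'$ from some $y'\in[t]$. By (F1) and acyclicity, $y'$ and $y$ are distinct and $y'\to y$. Now walk backward along the directed path $y'\to\dots\to j\to\dots\to y$. If $y'$ is a parent of a vertex on it, then $y'$ is equal or adjacent to the preceding vertex, since there are no immoralities. If adjacent, it is a parent of that vertex by acyclicity. Thus $y'\to j$, although $j$ has no neighbor in $[t]$.

This contradiction shows that $i\to j$ in every consistent orientation, so the orientation has been learned. The lower bound is (F2). ∎
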